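# Self-normalized bounds for convex objectives and the optimality of variance-based regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a finite-sample analogue of Wilks' theorem for the minimizer of any convex empirical objective on $\mathbb R^d$ whose terms carry independent exponential weights. Every bounded statistic evaluated at this minimizer obeys Bernstein's inequality, with $d+\log(1/\delta)$ in place of $\log(1/\delta)$. The objective need not be bounded, Lipschitz or smooth, and uniform convergence may fail. We apply this result to the $\chi^2$-robust estimator of Duchi and Namkoong. If the loss has variance at most $\sigma^2$, the reweighted estimator has excess risk $O(\sigma\sqrt{d/n})$, which is minimax optimal. Every estimator that depends only on the empirical risk function, including empirical risk minimization with any fixed regularizer, has worst-case excess risk $\Omega(\sigma d/\sqrt n)$. A recentered robust estimator attains optimal fast rates under a Bernstein condition alone, and the same factor-$d$ gap in sample complexity persists.

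## 1 Introduction

We show that variance-based regularization is minimax optimal for convex risk minimization when only variances are under control, and that no method based on the empirical risk is. Let $\Theta\subset\mathbb R^d$ be closed and convex, and let $\ell:\Theta\times\mathcal X\to\mathbb R$ be convex and lower semicontinuous in its first argument. From an i.i.d. sample $X_1,\dots,X_n\sim P$ we wish to minimize $R(\theta)=\mathbb E[\ell(\theta,X)]$, which we assume finite. Write
$$\mathcal E(\theta)=R(\theta)-\inf_\Theta R,\qquad \sigma(\theta)^2=\operatorname{Var}(\ell(\theta,X)).$$

Duchi and Namkoong [12] proposed minimizing the largest expected loss over a $\chi^2$-ball of radius $\rho/n$ around the empirical distribution. This objective is a convex surrogate for the variance-penalized risk of Maurer and Pontil [22]. For $L$-Lipschitz losses in $[0,M]$ on a set of diameter $D$, and $\rho\gtrsim d\log(nLD)$, they show that with high probability
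$$R(\hat\theta)\le\inf_{\theta\in\Theta}\Big\{R(\theta)+C\sigma(\theta)\sqrt{\rho/n}\Big\}+\frac{CM\rho}{n}.\tag{1}$$
Their discussion raises three questions:

1. What separates the robust estimator from empirical risk minimization (ERM) and its relatives in general?
2. Can bounds like (1) be connected to fast rates, which depend on the variance of the *excess* loss?
3. Does the self-normalization of empirical likelihood have a counterpart in complexity guarantees?

We answer the third question and deduce answers to the other two.

We make one change to the estimator. Draw independent standard exponential weights $w_1,\dots,w_n$, and replace the empirical distribution by $P_w=\sum_iw_i\delta_{X_i}/\sum_iw_i$. With $D_\phi(Q\|P_w)=\frac12\int(dQ/dP_w-1)^2dP_w$, set
$$R_w(\theta)=\sup_Q\Big\{\mathbb E_Q[\ell(\theta,X)]:D_\phi(Q\|P_w)\le\frac\rho n\Big\},\qquad\hat\theta^{\rm rob}\in\operatorname*{argmin}_{\theta\in\Theta}R_w(\theta).\tag{2}$$
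This is still a single convex program.

Our main technical result (Section 2) concerns the minimizer $\hat\theta$ of *any* convex objective $\sum_iw_if(\theta,X_i)$. For every positive function $v$ with $\mathbb E[v(\theta,X)]\le1$ at each $\theta$,
$$\mathbb E\exp\Big(\kappa\sum_{i=1}^nw_i\Big(1-\frac1{v(\hat\theta,X_i)}\Big)\Big)\le(1-\kappa)^{-4d},\qquad0\le\kappa<1.\tag{3}$$
The right side depends on neither $P$, $f$ nor $v$, and the dependence of $v$ on $\theta$ is arbitrary.

In Section 3 we use (3) to prove (1) with $\rho\asymp d$ for all bounded convex losses. We also remove the range $M$ altogether. If $\sigma(\theta)\le\sigma$ on $\Theta$ and $n\gtrsim d$, then with probability at least $19/20$,
$$\mathcal E(\hat\theta^{\rm rob})\lesssim\sigma\sqrt{d/n}.\tag{4}$$
If instead the excess loss has variance at most $B\,\mathcal E(\theta)^\beta$, a short sequence of problems of the form (2) attains the rate $(Bd/n)^{1/(2-\beta)}$. The procedures do not need to know $\sigma$, $B$ or $\beta$.

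Section 4 shows that these rates are minimax optimal. It also shows that $d$ must be replaced by at least $d^2$ for every estimator that sees only the empirical risk function. Thus, for accuracy $\varepsilon\le\sigma$, variance-based regularization needs order $d\sigma^2/\varepsilon^2$ observations, while regularized ERM needs at least order $d^2\sigma^2/\varepsilon^2$.

### Related Work

Duchi, Glynn and Namkoong [11] extend Owen's empirical likelihood theory [27] to optimal values, asymptotically. Finite-sample Wilks theorems such as Spokoiny's [31] require local quadratic structure and exponential moments. Xu and Zeevi [32] sharpen variance-dependent bounds for rich classes of bounded losses.

The separation from ERM in [12] is a one-dimensional example whose loss has zero variance at the optimum. Lam [17] shows that in smooth problems of fixed dimension, robustification cannot improve the limiting distribution of the excess risk; see also [15, 18]. For Lipschitz losses on the Euclidean ball, Carmon, Livni and Yehudayoff [9] determine the sample complexity of ERM up to logarithms. Without Lipschitz continuity, Feldman [13] shows that ERM and uniform convergence can fail for bounded convex losses already when $d=2$.

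The classical theory of fast rates assumes bounded losses [3, 21]. Extensions to unbounded losses impose small-ball or tail conditions [14, 24], or use non-convex procedures built on robust mean estimates [6, 19]. The closest antecedent of our upper bounds is due to Audibert and Catoni [2]. They obtain rates without logarithms under weak moment conditions, using a PAC-Bayesian truncation estimator that is not a convex program. Subtracting the loss of a preliminary estimate, as we do in Section 3.2, is a known device [25].

Exponential weights are the Bayesian and weighted likelihood bootstraps [26, 30]. Inequality (3) is closest in spirit to the scenario approach [7, 8] and to stable compression [4]. Those theories use the fact that a few observations determine the solution, which is false for sums of convex functions. Our proof borrows a change of variables and a limiting argument from objective perturbation in differential privacy [10, 16]. Areces, Duchi and Sommers [1] use random tilts for a different purpose. To our knowledge, inequality (3), the comparison behind it (Lemma 2) and the $d^2$ lower bound are new.

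**Notation.** For a function $g(\theta,x)$, we write $Pg(\theta)$, $P_wg(\theta)$ and $\operatorname{Var}g(\theta)$ for its mean under $P$, its mean under $P_w$, and its variance under $P$, with $\theta$ held fixed. All functions are jointly measurable and probability spaces are complete. The symbols $C$ and $\lesssim$ refer to numerical constants, which we have not optimized.

## 2 Self-Normalization for Convex Minimizers

### 2.1 The main inequality

Let $f:\mathbb R^d\times\mathcal X\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex in its first argument. Infinite values encode constraints. Let $\hat\theta$ be the minimizer of least Euclidean norm of $\sum_iw_if(\cdot,X_i)$. If this sum is identically infinite or has no minimizer, we say that $\hat\theta$ does not exist, and statements about $\hat\theta$ are vacuous on that event.

**Theorem 1.** *Let $v:\mathbb R^d\times\mathcal X\to(0,\infty)$ satisfy $Pv(\theta)\le1$ for every $\theta$. Then for all $n\ge1$ and $\kappa\in[0,1)$,*
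$$\mathbb E\Big[\exp\Big(\kappa\sum_{i=1}^nw_i\Big(1-\frac1{v(\hat\theta,X_i)}\Big)\Big)\mathbf 1\{\hat\theta\text{ exists}\}\Big]\le(1-\kappa)^{-4d}.$$

The proof is in Appendix A. After smoothing, the weights given $\hat\theta$ are independent exponentials perturbed by a Gaussian factor of rank $d$ and a polynomial of degree $d$. This structure lets us compare $\hat\theta$, at a cost exponential only in $d$, with a minimizer computed after deleting each observation with probability $\kappa$. The deleted observations then serve as a test sample.

The bound is the moment generating function of $\frac12\chi^2_{8d}$, and it is sharp up to the constant in the exponent. To see this, let $X$ be uniform on $\{\pm1\}^d$ and $f(\theta,x)=\|\theta-x\|^2$. Take $v=1+\langle\theta,x\rangle/2$ when $\|\theta\|_1\le1$, and $v=1$ otherwise. The sum in Theorem 1 is then $n\|\hat\theta\|^2/4+o_P(1)$, which converges in law to $\frac12\chi^2_d$.

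**Corollary 1.** *Let $0\le t\le n/8$ and $\epsilon\ge(12d+4t)/n$. Each of the following holds with probability at least $1-2e^{-t}$.*

*(i) If $v>0$ and $Pv(\theta)<\infty$ for all $\theta$, then $Pv(\hat\theta)\cdot P_w[1/v(\hat\theta)]\ge1-\epsilon$.*

*(ii) If $h\le\frac12$ and $Ph(\theta)=0$ for all $\theta$, then $P_wh(\hat\theta)\le2\operatorname{Var}h(\hat\theta)+\epsilon$.*

*(iii) If $b>0$ and $g(\theta,x)-Pg(\theta)\le b$ for all $\theta,x$, then*
$$P_wg(\hat\theta)\le Pg(\hat\theta)+\sqrt{8\epsilon\operatorname{Var}g(\hat\theta)}+2b\epsilon.$$

*Proof.* Apply Theorem 1 to $v/Pv$ with $\kappa=\frac12$. By Markov's inequality, the sum there is at most $8d\log2+2t\le6d+2t$ with probability at least $1-e^{-t}$. Also $\sum_iw_i\ge n/2$ with probability at least $1-e^{-n/8}$. Dividing gives (i).

For (ii), take $v=1/(1-h)\le1+h+2h^2$. Then (i) gives $(1+2\operatorname{Var}h)(1-P_wh)\ge1-\epsilon$, which implies the claim. For (iii), apply (ii) to $h=(g-Pg)/\max\{2b,\sqrt{2\operatorname{Var}g/\epsilon}\}$. ∎

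### 2.2 Examples

**Example 1 (Arbitrary metrics and scenario programs).** The statistic $g$ need not be related to $f$. A model trained with any convex surrogate therefore generalizes in every fixed bounded evaluation metric, even one whose function class has infinite VC dimension. If $f(\cdot,x)$ is a fixed linear function restricted to a closed convex set $C_x$, the weights have no effect. Part (iii) with $g=-\mathbf 1\{\theta\notin C_x\}$ then bounds the violation probability by $O((d+t)/n)$, which recovers the scenario bound [8] up to constants.

**Example 2 (Exp-concave losses).** Suppose $\ell\in[0,M]$, each $e^{-\ell(\cdot,x)}$ is concave, and $\theta^\star$ minimizes $R$. Take $f=\ell$ on $\Theta$ and $v=\exp(-\frac12(\ell(\theta,x)-\ell(\theta^\star,x)))$. First-order optimality along the segment between $\theta^\star$ and $\hat\theta$ gives $Pv^2\le1$ and $P_wv^{-2}\le1$ at $\hat\theta$. By (i), $Pv\ge1-\epsilon$, and hence $P(1-v)^2\le2\epsilon$. Since $-2\log v\le2(1-v)+(1+M)(1-v)^2$ for $v\ge e^{-M/2}$, we obtain $\mathcal E(\hat\theta)\le(4+2M)\epsilon$. Compare [23], which has an extra logarithm, and [29], which assumes more regularity.

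**Example 3 (The weights are necessary).** Let $X$ be uniform on $\{(n+1)^j:1\le j\le N\}$ and $f(\theta,x)=(\theta-x)^2$. The unweighted minimizer is the sample mean, and the digits of the sample sum in base $n+1$ reveal the sample. Let $g(\theta,x)$ indicate that $x$ belongs to the sample decoded from $\theta$. At the minimizer, its empirical mean is $1$ and its population mean is at most $n/N$.

## 3 Minimizing the Reweighted Robust Risk

Problem (2) falls under Section 2, in dimension $d+2$. For $\theta\in\Theta$ define
$$f(\theta,\eta,s;x)=\eta+\Big(\frac12+\frac\rho n\Big)s+\sup_{u\ge0}\Big\{u(\ell(\theta,x)-\eta)-\frac s2u^2\Big\},$$
and set $f=+\infty$ for $\theta\notin\Theta$. This function is closed, proper and convex in $(\theta,\eta,s)$.

The density $u=dQ/dP_w$ in (2) is constrained by $u\ge0$, $P_wu=1$ and $\frac12P_wu^2\le\frac12+\frac\rho n$. The choice $u=1$ is strictly feasible, so Lagrange duality gives $R_w(\theta)=\min_{\eta,s}P_wf(\theta,\eta,s)$. We break ties in (2) by taking the least-norm minimizer $(\hat\theta^{\rm rob},\hat\eta,\hat s)$. We assume that the minimum in (2) is attained, as it is when $\Theta$ is compact.

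### 3.1 Certificates and oracle inequalities

The robust risk bounds the population risk up to a term that involves only the upper tail of the loss. Define
$$\tau(\theta)=\inf_{b>0}\Big\{2\,\mathbb E\big[(\ell(\theta,X)-R(\theta)-b)_+\big]+\frac{b\rho}{3n}\Big\},\qquad C_0=3456.$$

**Theorem 2.** *Let $t\ge0$ and $C_0(d+t)\le\rho\le n/2$. With probability at least $1-4e^{-t}$,*
$$R(\hat\theta^{\rm rob})\le\min_{\theta\in\Theta}R_w(\theta)+\tau(\hat\theta^{\rm rob}).$$

Some remainder is unavoidable, because the sample may miss an event of probability $1/n$. Since $(z-b)_+\le z^2/(4b)$, we have
$$\tau(\theta)\le\sigma(\theta)\sqrt{\rho/n},\qquad\text{and}\qquad\tau(\theta)\le\frac{M\rho}{3n}\ \text{ if }\ell\in[0,M].\tag{5}$$

**Corollary 2.** *Let the conditions of Theorem 2 hold.*

*(i) For each $\theta\in\Theta$ and $\delta>0$, with probability at least $1-4e^{-t}-\delta$,*
$$R(\hat\theta^{\rm rob})\le R(\theta)+\Big(\sigma(\hat\theta^{\rm rob})+\frac{3\sigma(\theta)}{\sqrt\delta}\Big)\sqrt{\frac\rho n}.$$

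*(ii) If $\ell\in[0,M]$, then with probability at least $1-8e^{-t}$,*
$$R(\hat\theta^{\rm rob})\le\inf_{\theta\in\Theta}\Big\{R(\theta)+2\sigma(\theta)\sqrt{\rho/n}\Big\}+\frac{M\rho}n.$$

Appendix B proves both results. Part (i) with $t=\log160$, $\delta=1/40$ and $\rho=C_0(d+t)$ gives (4). Part (ii) is (1) without the Lipschitz assumption, the diameter or the logarithm.

The proof of Theorem 2 uses the weights only through Corollary 1(ii). For the unweighted sample, Chernoff's bound gives that inequality simultaneously on any finite set of $N$ parameters, with $\epsilon=(\log N+t)/n$. Taking this set to be a net shows that, for $L$-Lipschitz losses, the original estimator of [12] also satisfies (4), with $d$ replaced by $d\log(2+LD\sqrt n/\sigma)$.

### 3.2 Fast rates

We now assume only a bound on the variance of the excess loss.

**Assumption A.** The risk has a minimizer $\theta^\star$, and for some $B,K\ge0$ and $\beta\in[0,2)$,
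$$\operatorname{Var}\big(\ell(\theta,X)-\ell(\theta^\star,X)\big)\le B\,\mathcal E(\theta)^\beta+K\,\mathcal E(\theta)^2\quad\text{for all }\theta\in\Theta.$$

For $K=0$ this is the Bernstein condition. The second term accommodates losses, such as the squared error, whose fluctuations grow with the risk.

We would like to apply (2) to $\ell(\theta,x)-\ell(\theta^\star,x)$, and we use successive estimates in place of $\theta^\star$. Choose a number of rounds $J$ and a starting point $\theta_{J+1}\in\Theta$. For $j=J,J-1,\dots,1$, let $\theta_j$ solve (2) for the convex loss $\ell(\theta,x)-\ell(\theta_{j+1},x)$, using fresh weights, $n_j$ fresh observations and radius parameter $\rho_j$, where
$$n_j=\Big\lfloor\frac n4\Big(\frac1{j^2}+\frac1J\Big)\Big\rfloor,\qquad\rho_j=C_0\big(d+\log(320j^2)\big).$$
The procedure uses at most $n$ observations.

**Theorem 3.** *Let Assumption A hold and $n\ge C(1+K)J(d+\log J)$. With probability at least $19/20$,*
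$$\mathcal E(\theta_1)\le C_\beta\Big(\frac{Bd}n\Big)^{\frac1{2-\beta}}+40\cdot2^{-J}\,\mathcal E(\theta_{J+1}),$$
*where $C_\beta$ depends only on $\beta$.*

See Appendix C for the proof. Logarithmically many rounds make the second term negligible, and the first term does not depend on $J$.

As an example, suppose $\mathcal E(\theta)\ge\lambda\|\theta-\theta^\star\|^\gamma$ with $\gamma>1$, and that the excess loss has variance at most $L^2\|\theta-\theta^\star\|^2$. Then $\beta=2/\gamma$, and the rate is $(L^\gamma/\lambda)^{1/(\gamma-1)}(d/n)^{\gamma/(2\gamma-2)}$. This is the rate of [12, Section 4.1] without its logarithm, and it needs Lipschitz continuity only in mean square.

## 4 The empirical risk is not enough

Call an estimator *risk-based* if it is a possibly randomized function of the map $\theta\mapsto\frac1n\sum_i\ell(\theta,X_i)$. The class contains ERM with any fixed penalty or constraint, Gibbs posteriors, and full-batch gradient methods with early stopping.

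**Theorem 4.** *Let $d\ge23$, $n\ge1$, $B>0$ and $\beta\in[0,2)$. In each part below there are a compact convex $\Theta\subset\mathbb R^d$, a convex loss, and a finite family of distributions satisfying Assumption A with $K=0$. When $\beta=0$, they also satisfy $\sup_\theta\sigma(\theta)^2\le B$.*

*(a) Every estimator has, under some member of the family,*
$$\mathcal E(\hat\theta)\ge\frac1{16}\Big(\frac{Bd}{256\,n}\Big)^{\frac1{2-\beta}}\quad\text{with probability at least }\tfrac12.$$

*(b) Every risk-based estimator has, under some member of the family,*
$$\mathcal E(\hat\theta)\ge\frac18\Big(\frac{Bd^2}{80\,n}\Big)^{\frac1{2-\beta}}\quad\text{with probability at least }\tfrac17.$$

The proof is in Appendix D. Part (a) is a standard Fano argument, and it shows that (4) and the rate in Theorem 3 are optimal.

The example for (b) is an assembly problem. A unit budget is divided among $d$ components, and product $\{i,j\}$ can be made in quantity $\min\{\theta_i,\theta_j\}$. One product earns a small steady price, while a random product occasionally earns a large one. There are order $d^2$ products, and no allocation has much exposure to more than a few of them, so every allocation has small variance. Yet after averaging, a single windfall looks exactly like the steady price. The robust risk sees the individual losses and discounts the windfall.

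## 5 Discussion

Convexity and random weights together give a pivotal bound on overfitting. This bound is enough to make variance-based regularization optimal under second-moment conditions alone.

Several questions remain. The certificate in Theorem 2 has exponential confidence, but for unbounded losses our comparison with a fixed $\theta$ uses Chebyshev's inequality. We therefore claim optimality only at fixed confidence. The constant $C_0$ is too large to guide practice, and we know only that the best exponent in Theorem 1 lies between $d/2$ and $4d$. We also do not know whether the factor $d^2$ in Theorem 4(b) is exact. Finally, $d$ enters the proof of Theorem 1 only as a bound on a trace and as the degree of a determinant, which suggests a version with an effective dimension for regularized problems.

## A Proof of Theorem 1

The case $\kappa=0$ is trivial, so fix $\kappa\in(0,1)$. Call $V:\mathbb R_+^k\to\mathbb R$ *admissible* if
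$$V(s)=\langle c,s\rangle+\tfrac12\|As+b\|^2\quad\text{for some }c\in(0,\infty)^k,\ A\in\mathbb R^{d\times k},\ b\in\mathbb R^d.$$
Fixing some coordinates leaves an admissible function of the others, up to an additive constant.

We use two classical facts. First, marginals of log-concave densities are log-concave [28]. Second, a density proportional to $F(s)e^{-s^\top Qs/2}$, with $F$ log-concave and $Q\succ0$, has covariance at most $Q^{-1}$ [5, Theorem 5.1].

### A.1 Two lemmas on the orthant

For an exponential law, the density at zero times the mean equals one. The first lemma says that an admissible potential has total deficit at most $d$ in this identity.

**Lemma 1.** *Let $s\in\mathbb R_+^k$ have density proportional to $e^{-V}$, with $V$ admissible. Let $m_i=\mathbb Es_i$, and let $r_i$ be the marginal density of $s_i$ at $0$. Then $\sum_{i=1}^k\sqrt{r_im_i}\ge k-d$.*

*Proof.* Integration by parts in $s_i$ gives $\mathbb E[\partial_iV]=r_i$ and $\mathbb E[s_i\partial_iV]=1$. Since $\nabla V=c+A^\top(As+b)$,
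$$\sum_i(1-r_im_i)=\sum_i\operatorname{Cov}(s_i,\partial_iV)=\operatorname{tr}\operatorname{Cov}(As).$$
If we multiply the density by $e^{-\delta\|s\|^2/2}$ and renormalize, this trace is at most $\operatorname{tr}\big(A(A^\top A+\delta I)^{-1}A^\top\big)\le d$. Letting $\delta\downarrow0$ gives $\sum_ir_im_i\ge k-d$.

The marginal density $\pi$ of $s_i$ is log-concave, so $\pi(0)\pi(x+y)\le\pi(x)\pi(y)$ for $x,y\ge0$. Integrating over $x$ and $y$ gives $r_im_i\le1$. Hence $\sqrt{r_im_i}\ge r_im_i$. ∎

For $t\in[0,1]$ define a measure on $\mathbb R_+$ by
$$\nu_t(ds)=\kappa^2t\,\delta_0(ds)+(1-\kappa t)^2e^{-(1-t)s}\,ds.$$

**Lemma 2.** *Let $V$ be admissible on $\mathbb R^k_+$, and let $H$ be a polynomial of degree at most $d$ with nonnegative coefficients. Then*
$$\int He^{-V}d\nu_0^{\otimes k}\le(1-\kappa)^{-4d}\int He^{-V}d\nu_1^{\otimes k}.$$

*Proof.* We first treat $H=1$. Let $Z(t)=\int e^{-V}d\nu_t^{\otimes k}$ and $y=1-\kappa t$. Expanding over the set $T$ of nonzero coordinates gives $Z=\sum_{T\subset[k]}Z_T$, where
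$$Z_T=(\kappa^2t)^{k-|T|}\,y^{2|T|}\,I_T,\qquad I_T=\int_{\mathbb R_+^T}\exp\Big(-V(s_T,0)-(1-t)\sum_{i\in T}s_i\Big)ds_T.$$
The potential in $I_T$ is admissible. Let $r_i^T$ and $m_i^T$ be the associated quantities in Lemma 1. Then
$$I_{T\setminus\{i\}}=r_i^TI_T,\qquad\frac{d}{dt}I_T=I_T\sum_{i\in T}m_i^T.$$

Now differentiate $Z$. The factors $(\kappa^2t)^{k-|T|}$ contribute one term for each pair $(T,i)$ with $i\notin T$. Reindexing by $T\cup\{i\}$, their total is
$$\sum_T\sum_{i\in T}\kappa^2(\kappa^2t)^{k-|T|}y^{2|T|-2}I_{T\setminus\{i\}}=\sum_TZ_T\sum_{i\in T}\frac{\kappa^2}{y^2}r_i^T.$$
Add the contributions of the other two factors, and then apply the arithmetic–geometric mean inequality and Lemma 1:
$$Z'=\sum_TZ_T\sum_{i\in T}\Big(\frac{\kappa^2}{y^2}r_i^T+m_i^T-\frac{2\kappa}y\Big)\ge\frac{2\kappa}y\sum_TZ_T\sum_{i\in T}\Big(\sqrt{r_i^Tm_i^T}-1\Big)\ge-\frac{2\kappa d}yZ.$$
Integrating over $[0,1]$ yields
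$$Z(0)\le(1-\kappa)^{-2d}Z(1).\tag{6}$$

For general $H$, linearity reduces the claim to a monomial, which involves at most $d$ coordinates. Fix those coordinates and apply (6) to the others. On each fixed coordinate, use $\nu_0\le(1-\kappa)^{-2}\nu_1$. ∎

### A.2 Smooth objectives

Let $w_1',\dots,w_n'$ be independent of each other and of the data. Each is zero with probability $\kappa$, and otherwise exponential with mean $1/(1-\kappa)$.

Fix finite, twice continuously differentiable convex functions $f_1,\dots,f_n$ and constants $\lambda,\gamma>0$. Let $z\sim N(0,I_d)$ be independent of the weights. For $w\in\mathbb R_+^n$ define
$$S(w,z)=\operatorname*{argmin}_{\theta\in\mathbb R^d}\Big\{\sum_iw_if_i(\theta)+\frac\lambda2\|\theta\|^2-\gamma\langle z,\theta\rangle\Big\}.$$
By strong convexity, $\theta\mapsto\lambda\theta+\sum_iw_i\nabla f_i(\theta)$ is a diffeomorphism of $\mathbb R^d$. For fixed $w$, the density of $S(w,z)$ at $\theta$ is therefore
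$$L_\theta(w)=\frac{\det\big(\lambda I+\sum_iw_i\nabla^2f_i(\theta)\big)}{(2\pi\gamma^2)^{d/2}}\exp\Big(-\frac{\|\lambda\theta+\sum_iw_i\nabla f_i(\theta)\|^2}{2\gamma^2}\Big).$$
Write $I$ and each Hessian as a sum of positive semidefinite matrices of rank one. By the Cauchy–Binet formula, the determinant is then a polynomial in $w$ of degree at most $d$ with nonnegative coefficients.

Fix constants $v_1,\dots,v_n>0$ and substitute $w_i=v_is_i/\kappa$. As a function of $s$, the product $L_\theta(w)e^{-(1-\kappa)\sum_iw_i}$ has the form $He^{-V}$ of Lemma 2. Under this substitution, $(v_i/\kappa)\nu_0(ds_i)$ becomes $e^{-\kappa w_i/v_i}dw_i$, and $(v_i/\kappa)\nu_1(ds_i)$ becomes $\kappa v_i\delta_0(dw_i)+(1-\kappa)^2dw_i$. Lemma 2 thus gives
$$\int L_\theta(w)\prod_ie^{\kappa w_i(1-1/v_i)}e^{-w_i}dw_i\le(1-\kappa)^{-4d}\int L_\theta(w)\prod_i\Big(\kappa v_i\,\delta_0(dw_i)+(1-\kappa)^2e^{-(1-\kappa)w_i}dw_i\Big).$$
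Integrating against any $\varphi(\theta)\ge0$, we obtain
$$\mathbb E\Big[\varphi(S(w,z))\,e^{\kappa\sum_iw_i(1-1/v_i)}\Big]\le(1-\kappa)^{-4d}\,\mathbb E\Big[\varphi(S(w',z))\prod_{i:w_i'=0}v_i\Big].\tag{7}$$

### A.3 General objectives

Fix the data and put $f_i=f(\cdot,x_i)$. Let $\theta(w)$ be the least-norm minimizer of $\sum_{i:w_i>0}w_if_i$. Any expression involving $\theta(w)$ is set to zero when it does not exist. We claim that (7) holds with $\theta(w)$ and $\theta(w')$ in place of $S(w,z)$ and $S(w',z)$.

If the domains of the $f_i$ have no common point, the left side vanishes, so assume they have one. Write $f_i=\sup_{j\ge1}a_{ij}$ with $a_{ij}$ affine, and set
$$f_i^k=k^{-2}\log\Big(\frac1k\sum_{j\le k}e^{k^2a_{ij}}\Big),\qquad\text{so that}\qquad\max_{j\le k}a_{ij}-\frac1k\le f_i^k\le f_i.$$
Apply (7) to these smooth convex functions, with $\gamma=1/k$ and with $\varphi$ continuous and compactly supported. We take two limits for fixed weights and $z$.

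- As $k\to\infty$, the minimizers stay bounded, because $f_i^k\ge a_{i1}-1$. The displayed bounds show that every limit point minimizes $\sum_{i:w_i>0}w_if_i+\frac\lambda2\|\cdot\|^2$. That minimizer is unique, so the sequence converges to it.
- As $\lambda\downarrow0$, these regularized minimizers converge to $\theta(w)$ if it exists. Otherwise they leave every compact set, since any limit point would be a minimizer.

Because $e^{\kappa\sum_iw_i}$ is integrable, dominated convergence proves the claim for such $\varphi$. Both sides are integrals of $\varphi$ against finite Borel measures, so the claim extends to indicators of Borel sets.

Next we let $v_i$ depend on $\theta$. Round each $v(\theta,x_i)$ up to an integer power of $1+\zeta$, where $\zeta>0$. This partitions $\mathbb R^d$ into countably many Borel sets on which the rounded values are constant. Apply the claim on each set and sum. Rounding can only increase the left side, and it multiplies the right side by at most $(1+\zeta)^n$. Letting $\zeta\downarrow0$ gives
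$$\mathbb E_w\Big[e^{\kappa\sum_iw_i(1-1/v(\theta(w),x_i))}\Big]\le(1-\kappa)^{-4d}\,\mathbb E_{w'}\Big[\prod_{i:w_i'=0}v(\theta(w'),x_i)\Big].$$

Finally, average over the data. Given $w'$ and the observations with $w_i'>0$, the point $\theta(w')$ is fixed and the remaining observations are i.i.d. from $P$. The product therefore has expectation at most one. ∎

## B Proofs of Theorem 2 and Corollary 2

Set $\epsilon=\rho/(96n)$. Then $\epsilon\ge(12(d+2)+4t)/n$ and $t\le n/8$, so Corollary 1 applies to $\hat\theta^{\rm rob}$.

### B.1 Proof of Theorem 2

We construct a feasible $Q$ under which the mean loss is nearly the population risk. Fix a measurable function $b(\theta)>0$. Suppressing the dependence on $\theta$, define
$$Z=\ell-R,\qquad\Delta=P(Z-b)_+,\qquad Y=\min\{Z,b\}+\Delta.$$
Then $PY=0$, $Y\le b+\Delta$ and $Y\le Z+\Delta$.

The map $a\mapsto P\min\{1,a^2Y^2\}$ is continuous, nondecreasing and zero at $a=0$. Let $a$ be the largest number in $(0,1/(b+\Delta)]$ at which its value is at most $32\epsilon$, and call that value $q$. Thus either $q=32\epsilon$ or $a=1/(b+\Delta)$. Put
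$$\psi=\max\{aY,-1\}\in[-1,1],\qquad g=\psi+\psi^2=(1+\psi)\,aY.$$
We have $P\psi\ge0$ and $P\psi^2=q$. Hence $Pg\ge q$, $\operatorname{Var}g\le4q$ and $\operatorname{Var}\psi^2\le q$.

Apply Corollary 1(ii) to $h=(Pg-g)/16$ and to $h=(\psi^2-q)/8$, both extended by zero off $\Theta$. With probability at least $1-4e^{-t}$, at $\theta=\hat\theta^{\rm rob}$,
$$P_wg\ge\frac q2-16\epsilon,\qquad P_w\psi^2\le\frac{5q}4+8\epsilon\le48\epsilon\le\frac14.\tag{8}$$

On this event $P_w(1+\psi)\ge\frac12$. Define $Q$ by $dQ/dP_w=(1+\psi)/P_w(1+\psi)$. It is feasible, because
$$D_\phi(Q\|P_w)\le\frac{P_w\psi^2}{2\,(P_w(1+\psi))^2}\le96\epsilon=\frac\rho n.$$
Moreover $\mathbb E_QY=P_wg/(a\,P_w(1+\psi))$. If $q=32\epsilon$, this is nonnegative by (8). Otherwise $a=1/(b+\Delta)$, and it is at least $-32\epsilon(b+\Delta)$. In both cases,
$$R_w-R\ge\mathbb E_QZ\ge-\Delta-32\epsilon(b+\Delta)\ge-2\Delta-\frac{b\rho}{3n}.$$
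To finish, let $b(\theta)$ be the first positive rational, in a fixed enumeration, that attains the infimum defining $\tau(\theta)$ to within $\zeta$. Then let $\zeta\downarrow0$. ∎

### B.2 Proof of Corollary 2

Fix $\theta$ and let $Z=\ell(\theta,\cdot)-R(\theta)$. By the Cauchy–Schwarz inequality,
$$R_w(\theta)-R(\theta)\le P_wZ+\sqrt{\frac{2\rho}n\,P_wZ^2}.\tag{9}$$
The normalized weights are uniform on the simplex and independent of the data. Hence $\mathbb E(P_wZ)^2=2\sigma(\theta)^2/(n+1)$ and $\mathbb E[P_wZ^2]=\sigma(\theta)^2$. Since $\rho\ge1$,
$$\Big(\mathbb E\big(R_w(\theta)-R(\theta)\big)_+^2\Big)^{1/2}\le3\sigma(\theta)\sqrt{\rho/n}.\tag{10}$$
Chebyshev's inequality, Theorem 2 and (5) give part (i).

For part (ii), apply Corollary 1(iii) to the fixed functions $Z$ and $Z^2$. With probability at least $1-4e^{-t}$,
$$P_wZ\le\sqrt{8\epsilon}\,\sigma(\theta)+2M\epsilon,\qquad P_wZ^2\le\big(\sigma(\theta)+\sqrt{2\epsilon}\,M\big)^2.$$
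The right side of (9) is then at most $2\sigma(\theta)\sqrt{\rho/n}+M\rho/(4n)$. Combine this with Theorem 2 and (5), and pass to the limit along a sequence of $\theta$ approaching the infimum. ∎

## C Proof of Theorem 3

Let $s(\theta)$ be the standard deviation of $\ell(\theta,X)-\ell(\theta^\star,X)$. Set
$$\alpha_j=\sqrt{\rho_j/n_j},\qquad r_j=(32^2B\alpha_j^2)^{1/(2-\beta)}.$$
We have $n_j\ge n/(8J)$. For $C$ large enough, the condition on $n$ therefore gives $\alpha_j^2\le\frac12$ and $\alpha_j\sqrt K\le\frac1{32}$. By Assumption A,
$$\alpha_js(\theta)\le\frac{r_j^{1-\beta/2}\mathcal E(\theta)^{\beta/2}+\mathcal E(\theta)}{32}\le\frac{\mathcal E(\theta)+r_j}{16}.\tag{11}$$

Condition on the rounds run before round $j$. The recentered loss has the same excess risk as $\ell$. Its standard deviation is at most $s(\theta)+s(\theta_{j+1})$ at any $\theta$, and equals $s(\theta_{j+1})$ at $\theta^\star$. By Theorem 2, (5) and (10), there is an event $G_j$ of conditional probability at least $1-1/(80j^2)$ on which
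$$\mathcal E(\theta_j)\le\alpha_js(\theta_j)+\alpha_js(\theta_{j+1})+\xi_j.$$
Here $\xi_j\ge0$ has conditional mean at most $3\alpha_js(\theta_{j+1})$.

Use (11) to move $\mathcal E(\theta_j)/16$ to the left side, take conditional expectations, and use (11) again:
$$\mathbb E\big[\mathcal E(\theta_j)\mathbf 1_{G_j}\mid\text{past}\big]\le\frac{4\,\mathcal E(\theta_{j+1})+5r_j}{15}\le\frac{\mathcal E(\theta_{j+1})+r_j}2.$$
Let $G=\bigcap_jG_j$, so that $\mathbb P(G^c)\le1/40$. Iterating the last display gives
$$\mathbb E[\mathcal E(\theta_1)\mathbf 1_G]\le2^{-J}\mathcal E(\theta_{J+1})+\sum_{j=1}^J2^{-j}r_j.$$
Since $\rho_j\lesssim dj$ and $n_j\ge n/(8j^2)$, we have $\alpha_j^2\lesssim dj^3/n$. The sum is therefore at most $C_\beta(Bd/n)^{1/(2-\beta)}$. Markov's inequality at level $1/40$ completes the proof. ∎

## D Proof of Theorem 4

### D.1 All estimators

By the Varshamov–Gilbert lemma [20, Lemma 4.7], there is a set $\mathcal V$ of at least $e^{d/8}$ unit vectors with pairwise inner products at most $\frac12$. Let $\Theta=\operatorname{conv}\mathcal V$ and $\ell(\theta,x)=\langle\theta,x\rangle$. For $v\in\mathcal V$ take
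$$P_v=N(-av,s^2I),\qquad a=\frac12\Big(\frac{Bd}{256n}\Big)^{\frac1{2-\beta}},\qquad s^2=\frac{16na^2}d.$$

Under $P_v$ we have $\theta^\star=v$ and $\mathcal E(\theta)=a(1-\langle v,\theta\rangle)\le2a$. Write $\theta=(1-u)v+u\theta'$ with $\theta'\in\operatorname{conv}(\mathcal V\setminus\{v\})$. Then $\mathcal E(\theta)\ge au/2$, and the excess loss has variance
$$s^2\|\theta-v\|^2\le4s^2u^2\le\frac{256n}d\,\mathcal E(\theta)^2\le B\,\mathcal E(\theta)^\beta.$$
When $\beta=0$, also $\sigma(\theta)^2\le s^2\le B$.

No $\theta$ has excess risk below $a/8$ under two different $P_v$ and $P_{v'}$, because $\langle v+v',\theta\rangle\le\sqrt3<\frac74$. For $v$ uniform on $\mathcal V$, the mutual information between $v$ and the sample is at most $na^2/(2s^2)=d/32$. By Fano's inequality, $\mathcal E(\hat\theta)\ge a/8$ with probability at least
$$1-\frac{d/32+\log2}{d/8}\ge\frac12.$$

### D.2 Risk-based estimators

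Let $\Theta$ be the probability simplex in $\mathbb R^d$. For each of the $N=\binom d2$ pairs $q=\{i,j\}$, put $\chi_q(\theta)=\min\{\theta_i,\theta_j\}$. For $x\in\mathbb R_+^N$, define the convex loss
$$\ell(\theta,x)=-\sum_qx_q\chi_q(\theta).$$
Set $a=(Bd^2/(80n))^{1/(2-\beta)}$, and let $\mathbf e_q$ denote the standard basis vectors of $\mathbb R^N$. For a pair $p$, let $P_p$ be the law of
$$X=a\,\mathbf e_p+na\,U\,\mathbf e_q,$$
where $U\sim\text{Bernoulli}(1/n)$ and $q$ is an independent uniform pair. Then $R=-a\chi_p-\frac aN\sum_q\chi_q$.

*Verifying Assumption A.* By symmetry take $p=\{1,2\}$, and let $\theta^\star=(\frac12,\frac12,0,\dots,0)$. Put $u=\frac12-\chi_p(\theta)$, so that $\sum_{k\ge3}\theta_k\le2u$. For distinct $k,l\ge3$ we have
$$\chi_{\{1,k\}},\ \chi_{\{2,k\}}\le\theta_k,\qquad\chi_{\{k,l\}}\le\sqrt{\theta_k\theta_l}\le\tfrac12(\theta_k+\theta_l).$$
Summing these bounds gives
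$$\sum_{q\ne p}\chi_q(\theta)\le(d+1)u,\qquad\sum_{q\ne p}\chi_q(\theta)^2\le8u^2.$$
Since $\chi_q(\theta^\star)=0$ for $q\ne p$,
$$R(\theta)-R(\theta^\star)=a\Big(1+\frac1N\Big)u-\frac aN\sum_{q\ne p}\chi_q(\theta)\in\Big[\frac{au}2,\ a\Big].$$
Thus $\theta^\star$ minimizes $R$. The excess loss has variance at most
$$\frac{na^2}N\sum_q\big(\chi_q(\theta)-\chi_q(\theta^\star)\big)^2\le\frac{9na^2u^2}N\le\frac{80n}{d^2}\,\mathcal E(\theta)^2\le B\,\mathcal E(\theta)^\beta.$$
When $\beta=0$, also $\sigma(\theta)^2\le\frac{na^2}N\sum_{i<j}\theta_i\theta_j\le\frac{na^2}{2N}\le B$.

*The lower bound.* Draw $p$ uniformly. Let $\mathcal A$ be the event that exactly one observation has $U=1$ and that its pair $q$ is disjoint from $p$. For $d\ge23$,
$$\mathbb P(\mathcal A)=\Big(1-\frac1n\Big)^{n-1}\frac{(d-2)(d-3)}{d(d-1)}\ge0.3.$$

On $\mathcal A$ the empirical risk is $-a(\chi_p+\chi_q)$, which is symmetric in $p$ and $q$. Given $\mathcal A$, the pair $(p,q)$ is exchangeable. For a risk-based estimator, $\chi_p(\hat\theta)$ and $\chi_q(\hat\theta)$ therefore have the same conditional law.

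Disjointness gives $\chi_p+\chi_q\le\frac12$ on $\Theta$, so $\chi_p(\hat\theta)\le\frac14$ with conditional probability at least $\frac12$. In that case $u\ge\frac14$ and $\mathcal E(\hat\theta)\ge a/8$. Averaged over $p$, this has probability at least $0.15>\frac17$, so the same bound holds for some fixed $p$. ∎
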